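# Quantum Kernels of Gapped Frustration-Free Ground States from Classical Shadows, in Polynomial Time at Fixed Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantum kernel methods recognize phases of matter by estimating overlaps of ground states on a quantum computer. For general states, replacing this step by single-qubit measurements costs exponentially many samples. We prove that the cost is polynomial at every fixed additive error $\epsilon$ for unique ground states of frustration-free Hamiltonians with a constant gap, on arbitrary bounded-degree interaction graphs. Given the two $n$-qubit Hamiltonians, a classical algorithm estimates the kernel from $O_\epsilon(n)$ random Pauli snapshots in time $O_\epsilon(n^2)$. On lattices of fixed dimension, the dependence on $1/\epsilon$ is quasi-polynomial. A second algorithm knows neither the Hamiltonians nor their graphs and takes time $n^{\mathrm{poly}(1/\epsilon)}$. Both rest on a structural result: if two such ground states have constant overlap, each is close to a sum of few-body operators applied to the other, with a number of bodies independent of $n$. For these states and at fixed accuracy, a classical learner with measurement data can therefore reproduce any fixed number of iterations of the Quantum Kernel Alphatron, and can estimate the modulus of string and reflection order parameters of any length.

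## 1 Introduction

Randomized single-qubit measurements turn a many-body state into classical data from which few-body observables can be estimated [1]. Classical machine learning can use such data to predict local properties of gapped ground states [2, 3]. Global properties are harder. For arbitrary states, these measurements require a number of samples exponential in the size of the observable's support [1].

To avoid this cost, Wu, Wu, Wang and Yuan [4] proposed recognizing phases through the quantum kernel
$$Q(\mathbf a,\mathbf x)=|\langle\psi(\mathbf a)|\psi(\mathbf x)\rangle|^2,$$
where $\psi(\mathbf a)$ is the ground state of a Hamiltonian $H(\mathbf a)$. Their Quantum Kernel Alphatron (QKA) obtains $Q$ from swap tests. They left open whether a classical learner with quantum data can handle non-local order parameters, and they expected a negative answer. Indeed, without a joint measurement, the overlap of two unknown states requires $\Omega(2^{n/2})$ copies [5]. A unique gapped ground state is determined by its local marginals, but this fact gives no efficient way to compute with it. Two questions remain: (1) how non-local is the overlap of two gapped ground states? (2) Can a classical computer extract it from single-qubit measurements in polynomial time, without a circuit or tensor network for either state?

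In this paper we answer both questions at fixed accuracy, for frustration-free Hamiltonians with a constant gap and bounded interaction degree. The two Hamiltonians may live on different graphs, including expanders, and need not be in the same phase. Only the gap of each full Hamiltonian is used.

Let $\phi$ be the unique ground state of one Hamiltonian, and let $F$ be its weight on the ground space of the other, $H$. We prove
$$F\cdot\langle\phi|e^{c\sqrt H}|\phi\rangle\le C,$$
with constants independent of the system size. The square root is the borderline power at which a distribution on $[0,\infty)$ is still determined by its moments. We deduce that a bounded number of moments of $H$ determine $F$ to any fixed accuracy, although $\|H\|$ may be of order $n$. This answers the first question.

For the second question, we reduce these moments to marginals on balls of bounded radius. This gives an algorithm with linear sample complexity and quadratic running time. We also give a least-squares formula that does not require the Hamiltonians.

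Sec. 2 defines the tasks. Sec. 3 states the structural results and Sec. 4 the algorithms. Sec. 5 draws the consequences for learning, and Sec. 6 concludes. Related work and all proofs of the theorems are in the appendices.

## 2 Preliminaries

We first recall two related tasks.

**Task 1 (Distributed overlap estimation [5]).** *Given copies of two unknown states, held by parties who communicate classically, estimate their overlap.*

**Task 2 (Shallow-circuit output probability [6–9]).** *Given a constant-depth circuit $U$ and a string $x$, estimate $|\langle x|U|0^n\rangle|^2$ to additive error.*

Task 1 is exponentially hard. Task 2 was recently solved in polynomial time for arbitrary connectivity [9]. Our task lies between them.

**Definition 1.** *Fix an integer $\kappa\ge2$ and $\gamma\in(0,1]$. A Hamiltonian $H=\sum_i h_i$ on $n\ge2$ qubits is **admissible** if:*

- *each $h_i$ is a nonzero orthogonal projector on at most $\kappa$ qubits, and at most $\kappa$ terms act on each qubit;*
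- *$\ker H\ne0$, that is, $H$ is frustration-free;*
- *every nonzero eigenvalue of $H$ is at least $\gamma$.*

The terms need not commute. Positive semidefinite terms of norm at most one can be replaced by the projectors onto their ranges, which does not decrease the gap. Outputs of constant-depth circuits are ground states of admissible Hamiltonians. So are topologically ordered states such as the toric code on a sphere.

Throughout, $G=\sum_jg_j$ is admissible with a **unique** ground state $\phi$, and $H$ is admissible with ground-space projector $P$. We write
$$\langle X\rangle=\langle\phi|X|\phi\rangle,\qquad F=\langle P\rangle .$$
If $H$ has a unique ground state $\psi$, then $F=|\langle\psi|\phi\rangle|^2$ is the quantum kernel. The **lattice case** means that the qubits occupy distinct points of $\mathbb Z^d$, with $d$ fixed, and every term of $G$ and $H$ has $\ell_\infty$-diameter at most $\kappa$.

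A **snapshot** is obtained by measuring each qubit of one copy in an independent random Pauli basis. With outcomes $s_i$, the operator $\hat\rho=\bigotimes_i(3|s_i\rangle\langle s_i|-I)$ is an unbiased estimator of the state [1].

**Task 3 (Kernel estimation from snapshots).** *Given snapshots of the ground states, and possibly the Hamiltonians, output $F$ to additive error $\epsilon$ with probability at least $1-\delta$.*

We take $\epsilon,\delta\in(0,1/2)$. The constants $c,C>0$ depend only on $\kappa,\gamma$ and, in the lattice case, $d$. They may change between occurrences. Running times count arithmetic operations and comparisons.

## 3 Structure of the quantum kernel

### 3.1 Overlap and energy

Our first result shows that a non-negligible overlap controls the whole energy distribution.

**Theorem 1.** *Let $G,H$ be admissible, and let $G$ have a unique ground state. Then*
$$F\,\langle e^{c\sqrt H}\rangle\le C,\qquad \langle e^{c\sqrt H}\rangle\le Ce^{\sqrt{\langle H\rangle}}. \tag{1}$$
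*In particular,*
$$1-\langle H\rangle/\gamma\ \le\ F\ \le\ Ce^{-c\sqrt{\langle H\rangle}}. \tag{2}$$

The lower bound in (2) is the usual energy witness [10]. The upper bound says that a large constant energy already forces a small overlap, however large the system is.

### 3.2 Few-body representation

Local reversibility [11] converts a state into a gapped ground state with which it has constant overlap, using operators on $O(\sqrt n)$ qubits at a time. In our setting the dependence on $n$ disappears.

**Theorem 2.** *There is a polynomial $p$ of degree at most $\epsilon^{-C}$, depending only on $\epsilon,\kappa,\gamma$, with the following property. For all $G,H$ as in Theorem 1 with $F\ge\epsilon$,*
$$\|p(H)\phi-P\phi\|\le\epsilon .$$

The operator $p(H)$ is a sum of terms on at most $\kappa\epsilon^{-C}$ qubits. Theorems 1 and 2 are proved in Appendices B.1 and B.2.

## 4 Classical algorithms

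### 4.1 Known Hamiltonians

Expanding $p(H)$ gives $n^{\mathrm{poly}(1/\epsilon)}$ terms, most of them on distant qubits. The gap of $G$ lets us eliminate those terms.

> **Algorithm 1: Kernel from local marginals**
>
> **Input:** $G$, $H$, snapshots of $\phi$, accuracy $\epsilon$.
>
> 1. Estimate $\langle H\rangle$ to within $1$. If the estimate exceeds $C\log^2(1/\epsilon)$, return $0$.
> 2. Choose the polynomial $p$ of Lemma 3.
> 3. Using Lemma 4, approximate each moment $\langle H^t\rangle$, $t\le\deg p$, by a polynomial in expectations of sums of local operators.
> 4. Estimate these expectations from the snapshots and return the resulting value of $\langle p(H)\rangle$.

In the lattice case we first group the terms of $H$ into blocks, which allows a polynomial of degree $O(\log^2(1/\epsilon))$.

**Theorem 3.** *Suppose that $G,H$ are admissible and given as input, and that $G$ has a unique ground state $\phi$. Then Task 3 can be solved with*
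$$n\,f(\epsilon)\log(1/\delta)\ \text{ snapshots of }\phi,\qquad n^2f(\epsilon)\log(1/\delta)\ \text{ classical time}.$$
*Here $f$ is independent of $n$ and of the interaction graphs. It is at most triply exponential in $\mathrm{poly}(1/\epsilon)$. In the lattice case one can take $f(\epsilon)=\exp(\mathrm{polylog}(1/\epsilon))$.*

The proof is in Appendices B.3 and B.4.

### 4.2 Unknown Hamiltonians

For unit vectors $\phi,\psi$ and a Hermitian operator $A$, define
$$\mathcal L(A)=2\|A\phi\|^2+2\|(I-A)\psi\|^2 .$$
Since $\langle\psi|\phi\rangle=\langle\psi|A\phi\rangle+\langle(I-A)\psi|\phi\rangle$, we always have
$$|\langle\psi|\phi\rangle|^2\le\mathcal L(A). \tag{3}$$
For the ground states considered here, a few-body operator nearly attains this bound.

> **Algorithm 2: Kernel by ridge regression**
>
> **Input:** snapshots of $\phi$ and $\psi$, accuracy $\epsilon$.
>
> 1. Set $w=\lceil\epsilon^{-C}\rceil$ and $\lambda=\epsilon(Cn)^{-2w}$.
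> 2. Write $A=\sum_S\alpha_SS$, with real coefficients, over Pauli strings $S$ of weight at most $w$.
> 3. Estimate the quadratic function $\mathcal L(A)$ of $\alpha$ from the snapshots.
> 4. Return the minimum of this estimate plus $\lambda\|\alpha\|_2^2$.

**Theorem 4.** *Let $\phi,\psi$ be unique ground states of unknown admissible Hamiltonians, with only $\kappa$ and $\gamma$ known. With probability at least $1-\delta$, Algorithm 2 estimates $|\langle\psi|\phi\rangle|^2$ to within $3\epsilon$, using $n^{\mathrm{poly}(1/\epsilon)}\log(1/\delta)$ snapshots and time.*

The proof is in Appendix B.5.

*Remark.* Inequality (3) needs no assumption. For arbitrary pure states, the output plus $\epsilon$ is still an upper bound on the kernel, with the same probability.

## 5 The power of classical learners with quantum data

Ref. [4] classifies learners by whether the algorithm and the data are classical or quantum. Our results concern a classical algorithm that receives snapshots of both the training states and the test state.

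**(1) The quantum learner can be reproduced.** For $m$ training points with labels $b\in[0,1]^m$ and kernel matrix $\mathcal Q$, QKA [4, 12] starts from $\alpha^1=0$ and iterates
$$\alpha^{t+1}=\alpha^t+(b-\mathcal Q\alpha^t)/m .$$
Its predictions are $h^t(\mathbf x)=\sum_i\alpha_i^tQ(\mathbf a_i,\mathbf x)$.

**Corollary 1.** *Suppose that the training and test Hamiltonians are known, admissible, and have unique ground states. From snapshots, a classical algorithm computes all $h^t(\mathbf x)$, $t\le T$, to within $\epsilon$ with probability $1-\delta$, in time $O\big(m^2n^2f(\epsilon/4T^2)\log(m/\delta)+m^2T\big)$.*

*Proof.* Estimate every kernel entry to within $\zeta=\epsilon/(4T^2)$ and clip it to $[0,1]$. Since $0\le\mathcal Q/m\le I$, we have $\|\alpha^t\|_2\le t/\sqrt m$. The error $d_t$ in $\alpha^t$ satisfies $d_{t+1}\le(1+\zeta)d_t+\zeta t/\sqrt m$. Hence $d_t\le e\zeta T^2/\sqrt m$, and each prediction changes by at most $\sqrt m\,d_t+\zeta T\le4\zeta T^2$. ∎

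In the lattice case this time is quasi-polynomial even when $m$, $T$ and $1/\epsilon$ are polynomial in $n$.

**(2) Non-local order parameters are accessible in modulus.**

**Corollary 2.** *Let $\phi$ be the unique ground state of a known admissible $G$. At fixed $\epsilon$ and $\delta$, each of the following can be estimated to additive error $\epsilon$ from $O(n)$ snapshots in time $O(n^2)$:*

- *$|\langle U\rangle|$, where $U$ is any permutation of the qubits followed by a constant-depth circuit of two-qubit gates;*
- *$|\langle O_1\otimes\cdots\otimes O_n\rangle|$, for single-qubit operators with $\|O_i\|\le1$;*
- *$\operatorname{Tr}\rho_S^t$, for the marginal on any set $S$ and any fixed integer $t\ge2$.*

*Proof.* For the first item, apply Theorem 3 at accuracy $\epsilon^2$ to $H=UGU^\dagger$, which is admissible with a larger constant $\kappa$. For the second, dilate each $O_i$ to a two-qubit unitary with an ancilla in $|0\rangle$, and simulate the ancilla snapshots. For the third, take $\phi^{\otimes t}$ and let $U$ cycle the copies of $S$. ∎

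This covers string operators and the partial reflections [13] used in [4]. It does not give their signs.

**(3) The data cannot be dropped.** A Boolean formula with boundedly many occurrences of each variable and a unique solution $x$ defines an admissible Hamiltonian. Add one bit, constrained to be $0$ in $G$ and to equal $x_i$ in $H$. Then $F=1-x_i$. By the Valiant–Vazirani reduction [14], a polynomial-time algorithm that sees only the Hamiltonians would imply $\mathrm{NP}\subseteq\mathrm{BPP}$.

## 6 Conclusion

For unique ground states of gapped frustration-free Hamiltonians of bounded degree, the quantum kernel is a few-body quantity at every fixed accuracy. A classical computer can evaluate it from single-qubit measurements, whatever the geometry. A quantum device may still be needed to prepare the states, but the swap test can be replaced at polynomial cost.

The errors are additive, so exponentially small kernels are not resolved. The constants are large, and we do not claim a practical algorithm. Our proofs use frustration-freeness, and therefore do not cover generic points of the spin models simulated in [4]. We leave open whether polynomial time at fixed accuracy is possible without that assumption, and whether the lattice dependence on $\epsilon$ can be achieved on all bounded-degree graphs.

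## Appendix A. Comparison to related works

| Work | States | Result |
|---|---|---|
| [5] | Two arbitrary unknown states | Exponential sample lower bound |
| [15] | Arbitrary known target, Pauli measurements | Exponential sample upper bound |
| [10] | Ground state of a known gapped Hamiltonian | Lower bound $1-\langle H\rangle/\gamma$ on the fidelity |
| [10, 16] | One-dimensional, with matrix-product or factorization structure | Efficient tomography; efficient global purities |
| [7, 8] | Known shallow lattice circuits | Quasi-polynomial time |
| [9] | Known constant-depth circuits, any connectivity | Polynomial time at inverse-polynomial error |
| [11] | A gapped ground state and any state overlapping it | Conversion by $O(\sqrt n)$-body operators |
| This paper | Gapped frustration-free ground states, bounded degree | $O(1)$-body operators and quadratic time, at fixed error |

For circuits, Ref. [9] has better dependence on $\epsilon$ than Theorem 3. Our states need have no shallow circuit and no strict bound on the range of correlations. That a large overlap concentrates the number of excitations was exploited for shallow circuits in [17].

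Several tools below are adapted from earlier work:

- The iteration from a Poincaré inequality to exponential concentration follows Gromov–Milman and Aida–Stroock; see [18].
- Extending a Taylor series by a conformal map is used for quantum dynamics in [19].
- The detectability lemma, and its use for clustering and coarse-graining, come from [20, 21].
- Random splitting under interlaced mixing appears in [22].
- Inequality (3) is related to the variational formula for parallel sums [23].

The new steps are the size-independent bounds (1) and the reduction of the kernel to local expectations.

## Appendix B. Proof of theorems

### B.1 Proof of Theorem 1

A *disjoint family* is a set $\mathcal F$ of terms of $H$ with pairwise disjoint supports. Its *count* is $N=\sum_{i\in\mathcal F}h_i$. The terms of $\mathcal F$ commute, so in the state $\phi$ they are jointly distributed random bits.

**Lemma 1.** *There is $\beta\in(0,1]$, depending only on $\kappa,\gamma$, such that every disjoint family satisfies*
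$$\big\langle e^{\beta|\sqrt N-\langle\sqrt N\rangle|}\big\rangle\le2e^2 .$$

*Proof.* For any real function $u$, the gap of $G$ and the uniqueness of $\phi$ give
$$\gamma\operatorname{Var}u(N)\le\sum_j\|g_ju(N)\phi\|^2 .$$
Let $N_j$ be the sum of the members of $\mathcal F$ that overlap $g_j$. Then $N_j\le\kappa$ and $\sum_jN_j\le\kappa^2N$, so $\sum_jN_j^2\le\kappa^3N$. The operator $u(N-N_j)$ commutes with $g_j$, and $g_j\phi=0$. Therefore
$$\gamma\operatorname{Var}u(N)\le\sum_j\big\langle(u(N)-u(N-N_j))^2\big\rangle .$$

Take $u(x)=e^{s\sqrt x/2}$ with $|s|\le1$. When $N=0$ the differences vanish. Otherwise $\sqrt N-\sqrt{N-N_j}\le\min(\sqrt\kappa,N_j/\sqrt N)$, so
$$|u(N)-u(N-N_j)|\le\tfrac12|s|\,e^{\sqrt\kappa/2}\,u(N)\,N_j/\sqrt N .$$
Writing $Z(s)=\langle e^{s\sqrt N}\rangle$ and $K=\kappa^3e^{\sqrt\kappa}/(4\gamma)$, we obtain
$$(1-Ks^2)Z(s)\le Z(s/2)^2 .$$

Put $\beta=(2K)^{-1/2}$ and iterate from $s=\pm\beta$. We have $(1-x)^{-1}\le e^{2x}$ for $0\le x\le\frac12$, and $Z(s/2^j)^{2^j}\to e^{s\langle\sqrt N\rangle}$. Hence
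$$Z(s)\le e^{s\langle\sqrt N\rangle}\prod_{j\ge0}(1-Ks^24^{-j})^{-2^j}\le e^2e^{s\langle\sqrt N\rangle}.$$
Adding the centered bounds for the two signs proves the lemma. ∎

Let $\nu$ be the largest value of $\langle\sqrt N\rangle$ over disjoint families. Since $N\le H$ and $\Pr[N=0]\ge F$,
$$\nu\le\sqrt{\langle H\rangle},\qquad F\le2e^2e^{-\beta\nu}. \tag{4}$$

Define
$$e_s=\sum_{I}\Big\langle\prod_{i\in I}h_i\Big\rangle ,$$
where $I$ ranges over disjoint families of size $s$. Suppose that each term of $H$ overlaps at most $q$ others. Select each term independently with probability $1/(q+1)$, and discard those that overlap another selected term. The result is a disjoint family, and it contains any given $I$ with probability at least $(e(q+1))^{-s}$. Thus
$$e_s\le(e(q+1))^s\max_{\mathcal F}\Big\langle\binom Ns\Big\rangle. \tag{5}$$
Using $N^s\le(2s)!\,\beta^{-2s}e^{\beta\sqrt N}$ and Lemma 1, we get
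$$e_s\le(Cs)^se^{\beta\nu}. \tag{6}$$

We next pass from commuting counts to non-commuting products. An *atom* is an operator $o=xYy$ together with a set of qubits, called its support, on which $x$, $Y$ and $y$ are supported. Here $x$ and $y$ are terms of $G$ or $H$, and $\|Y\|\le1$. Every term is an atom. Products, adjoints and negatives of atoms are atoms. The next lemma does not restrict the size of the terms.

**Lemma 2.** *Consider a finite list of atoms such that each atom in the list, and each term of $H$, overlaps at most $\Delta$ atoms in the list. If each of $X_1,\dots,X_t$ is the sum of a sublist, then*
$$|\langle X_1\cdots X_t\rangle|\le(2e\Delta t)^t\sum_{s=1}^te_s .$$

*Proof.* Expand the product. Split each tuple $(o_1,\dots,o_t)$ into connected components under overlap. The ordered product within a component $r$ is an atom $x_rY_ry_r$, and different components have disjoint supports. Hence
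$$|\langle o_1\cdots o_t\rangle|\le\Big\|\prod_rx_r\phi\Big\|\,\Big\|\prod_ry_r\phi\Big\|.$$
This is zero if some $x_r$ or $y_r$ is a term of $G$. Otherwise $I=\{x_r\}$ and $I'=\{y_r\}$ are disjoint families of size at most $t$. The right side is then at most $\frac12\langle\prod_Ih_i\rangle+\frac12\langle\prod_{I'}h_i\rangle$.

It remains to count the tuples with a given $I$; the count for $I'$ is the same. The set of atoms in a tuple can be found by exploring overlaps outward from $I$ in a fixed order. This asks at most $2t\Delta$ membership questions, with at most $t$ positive answers. So there are at most $\sum_{j\le t}\binom{2t\Delta}j\le(2e\Delta)^t$ possible sets. Each set gives at most $t^t$ tuples. ∎

*Proof of Theorem 1.* Apply Lemma 2 with every $X_j=H$ and $\Delta=\kappa^2$. By (6), $\langle H^t\rangle\le(Ct)^{2t}e^{\beta\nu}$. For small enough $c$,
$$\langle e^{c\sqrt H}\rangle\le2\sum_{t\ge0}\frac{c^{2t}\langle H^t\rangle}{(2t)!}\le Ce^{\beta\nu}. \tag{7}$$
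Together with (4), this proves (1). The upper bound in (2) follows from Jensen's inequality for the convex function $\cosh(c\sqrt x)$. The lower bound follows from $H\ge\gamma(I-P)$. ∎

### B.2 Proof of Theorem 2

**Lemma 3.** *Fix $\sigma>0$. For each $\eta\in(0,1/2)$ there are $k\le\eta^{-C}$ and a real polynomial $p$ of degree at most $k$, with coefficients bounded by $C^k$, such that*
$$p(0)=1,\qquad |p(x)|\le\eta e^{\sigma\sqrt x}\quad(x\ge\gamma).$$
*Here $C$ may also depend on $\sigma$.*

*Proof.* Let $J=\lceil\log(2/\eta)\rceil$ and $\theta=e/\sqrt\gamma$. Let $\tau$ be a sum of $J$ independent uniform variables on $[-\theta,\theta]$, so that $|\tau|\le\tau_0:=J\theta$. The function
$$\chi(x)=\mathbb E\cos(\tau\sqrt x)=\Big(\frac{\sin\theta\sqrt x}{\theta\sqrt x}\Big)^J \tag{8}$$
equals $1$ at $0$ and has modulus at most $\eta/2$ on $[\gamma,\infty)$.

Put $b=2\sigma/\pi$. The map $z\mapsto b\log\frac{1+z}{1-z}$ sends the unit disc onto the strip $|\operatorname{Im}|<\sigma$. Expand
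$$\cos\Big(b\sqrt x\,\log\frac{1+z}{1-z}\Big)=\sum_{j\ge0}u_j(x)z^j .$$
Each $u_j$ is a real polynomial of degree at most $j/2$, with $u_0=1$ and $u_j(0)=0$ for $j\ge1$. Cauchy's estimate gives $|u_j(x)|\le e^{\sigma\sqrt x}$ for $x\ge0$.

At $z=\tanh(\tau/2b)$ the series equals $\cos(\tau\sqrt x)$, and $|z|\le1-e^{-\tau_0/b}$. Define $p(x)=\sum_{j\le2k}u_j(x)\,\mathbb Ez^j$. Then $p(0)=1$, and
$$|p(x)-\chi(x)|\le e^{\sigma\sqrt x}\,e^{\tau_0/b}\exp(-2ke^{-\tau_0/b}).$$
Since $\tau_0=O(\log(1/\eta))$, some $k\le\eta^{-C}$ makes this at most $\frac12\eta e^{\sigma\sqrt x}$.

For complex $|x|\le1$, Cauchy's estimate on $|z|=\frac12$ gives $|u_j(x)|\le3^b2^j$. A further Cauchy estimate in $x$ bounds the coefficients of $p$. ∎

The numbers $\mathbb Ez^j$ are one-dimensional integrals, independent of $n$, and are needed only to accuracy $O(\eta/k)$.

*Proof of Theorem 2.* Take $\sigma=c/2$, with $c$ as in (7). The spectral theorem gives
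$$\|p(H)\phi-P\phi\|\le\eta\,\langle e^{c\sqrt H}\rangle^{1/2}. \tag{9}$$
If $F\ge\epsilon$, then by (1) it suffices to take $\eta$ to be a small multiple of $\epsilon^{3/2}$. ∎

### B.3 Proof of Theorem 3 on general graphs

Join two qubits if a term of $G$ or $H$ acts on both, and use the graph distance. In the lattice case use the $\ell_\infty$ distance instead. A ball of radius $R\ge1$ contains at most $V(R)$ qubits, where $V(R)=C^R$ in general and $V(R)=(3R)^d$ on lattices.

We use the following published result.

**Detectability lemma [20, 21].** *Consider a frustration-free sum of projectors $g_j$ with gap at least $\gamma$, in which each term fails to commute with at most $q$ others. Let $D=\prod_j(I-g_j)$, in any order. Then $\|D\xi\|^2\le(1+\gamma/q^2)^{-1}\|\xi\|^2$ for every $\xi$ orthogonal to the ground space.*

Order the terms of $G$ in at most $\kappa^2$ layers of disjoint terms. Since $D\phi=D^\dagger\phi=\phi$,
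$$\big\|D^r-|\phi\rangle\langle\phi|\big\|\le e^{-cr}. \tag{10}$$

For an operator $o$, let $D_o$ be the ordered product of those factors of $D^r$ that lie in the forward light cone of its support. These are the factors that overlap the support or an earlier factor in the cone. They lie within distance $Cr$ of the support. Every other factor can be commuted to the right until it reaches $\phi$, which it fixes. Thus
$$D^ro\,\phi=D_oo\,\phi. \tag{11}$$

We also need a variance bound. Let $X$ be a sum of operators of norm at most one, each on at most $V$ qubits, with at most $W$ acting on any qubit. Then
$$\operatorname{Var}\operatorname{Tr}(X\hat\rho)\le\|(X-\langle X\rangle)\phi\|^2+2nW^29^V. \tag{12}$$
To see this, expand the second moment. A pair $o,o'$ with disjoint supports contributes exactly $\langle o^\dagger o'\rangle$. There are at most $nW^2$ overlapping pairs, and $|\operatorname{Tr}(o\hat\rho)|\le3^V$.

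**Lemma 4.** *Let $H$ be any sum of projectors of diameter at most $R_0\ge1$, with $O(1)$ terms on each qubit. Suppose that $G$, $H$, $k$, $\eta\in(0,1/2)$ and a bound $E\ge1+\sum_{s=1}^{2k}e_s$ are given. Then $\langle H\rangle,\dots,\langle H^k\rangle$ can be estimated to within $2\eta$, with probability $1-\delta$, from $n\Phi\log(1/\delta)$ snapshots in time $n^2\Phi\log(1/\delta)$. Writing $\Lambda=k+R_0+\log(E/\eta)$, the factor $\Phi$ is at most triply exponential in $\mathrm{poly}(\Lambda)$. In the lattice case $\Phi\le e^{\mathrm{poly}(\Lambda)}$.*

*Proof.* **Removing one factor.** For a sum of atoms $X=\sum o$, define
$$X^+=\sum_o(I-D_o)\,o .$$
If $D_o=(I-g_1)\cdots(I-g_v)$, then
$$I-D_o=\sum_{j=1}^vg_j(I-g_{j+1})\cdots(I-g_v).$$
So $X^+$ is a sum of atoms whose leftmost factors are terms of $G$, and $\langle\phi|X^+=0$. By (11), $X\phi=X^+\phi+D^rX\phi$. For $Y=X_1\cdots X_{t-1}$ we have $\langle YX^+\rangle=\langle[Y,X^+]\rangle$, and therefore
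$$\langle YX\rangle=\langle Y\rangle\langle X\rangle+\sum_{j=1}^{t-1}\langle X_1\cdots[X_j,X^+]\cdots X_{t-1}\rangle+\mathrm{err}. \tag{13}$$
By (10), $|\mathrm{err}|\le e^{-cr}\|Y^\dagger\phi\|\,\|X\phi\|$.

Only overlapping atoms contribute to $[X_j,X^+]$, so it is again a sum of atoms of bounded diameter. Thus (13) replaces a product of $t$ factors by $t$ products of $t-1$ factors, one of them multiplied by the scalar $\langle X\rangle$.

**Sizes.** Assign to each factor a bound on the diameter of its atoms, and a bound, at least one, on the number of its atoms that contain any given qubit. For a product, let $R$ bound the sum of the former and $W$ the product of the latter. We start with $R=kR_0$ and $W=C^k$.

One application of (13) changes these bounds to
$$R'=R+Cr,\qquad W'=Cr\,V(R')^3\,W. \tag{14}$$
Indeed, enlarging the supports multiplies the number of atoms at a qubit by at most $V(R')$. Each $I-D_o$ contributes at most $\kappa rV(R')$ summands. Forming overlapping pairs contributes a further factor $4V(R')$.

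**Errors.** Apply Lemma 2 to a subproduct multiplied by its adjoint, with $\Delta=2kWV(R)$. It shows that $\|Y^\dagger\phi\|^2$ and $\|X\phi\|^2$ are at most
$$M=\big(Ck^2WV(R)\big)^{2k}E .$$
This bound increases from stage to stage, so it also bounds every scalar extracted earlier. At any stage there are at most $k!$ products, each carrying at most $k$ scalars. The total error of a stage is therefore at most $k!\,M^{k+1}e^{-cr}$. At each stage choose
$$r=\lceil C(k\log M+\log(1/\eta))\rceil, \tag{15}$$
using the value of $M$ at the start of that stage. The error of the stage is then at most $\eta/k$.

After fewer than $k$ stages, each moment is approximated to within $\eta$ by a sum of at most $k!$ monomials. Each monomial is a product of at most $k$ single expectations $\langle X\rangle$.

In general, (14) and (15) multiply $R+\log W+\Lambda$ by at most $\mathrm{poly}(k)$ per stage. So the final $R$ and $\log W$ are at most $e^{\mathrm{poly}(\Lambda)}$.

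On lattices, suppose that all earlier values of $r$ are at most $\bar r$. Then $R\le k(R_0+C\bar r)$ and $\log W\le Ck\log(\Lambda\bar r)$. By (15), the next value is at most $C\Lambda^3\log(\Lambda\bar r)$. This is at most $\bar r$ if $\bar r$ is a large multiple of $\Lambda^4$. By induction, $R$, $V(R)$, $\log W$ and $\log M$ are all polynomial in $\Lambda$.

**Estimation.** Now use the final values of $R$, $W$ and $M$. It suffices to estimate each of at most $k^2k!$ expectations to within $\eta/(k\,k!\,(2M)^k)$. By (12), one snapshot gives variance at most $M+2nW^29^{V(R)}$. Apply median-of-means to the real and imaginary parts. Each operator has at most $nW$ atoms, and each atom can be constructed, or evaluated on a snapshot, in time $2^{O(V(R))}\mathrm{poly}(R)$. The stated bounds follow. ∎

*Proof of Theorem 3 on general graphs.* The gap of $G$ gives
$$\gamma\|(H-\langle H\rangle)\phi\|^2\le\sum_j\|[g_j,H]\phi\|^2\le Cn. \tag{16}$$
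By (12), step 1 of Algorithm 1 needs $O(n\log(1/\delta))$ snapshots. If the algorithm returns $0$, then $F\le\epsilon$ by (2).

Otherwise (4) gives $\nu=O(\log(1/\epsilon))$. By (7) and (9), Lemma 3 supplies a polynomial of degree at most $k=\mathrm{poly}(1/\epsilon)$ with $|\langle p(H)\rangle-F|\le\epsilon/2$. By (6), we may take $E=(Ck)^{2k+1}\epsilon^{-C}$. Lemma 4 with $\eta=\epsilon C^{-k}$ then estimates $\langle p(H)\rangle$ to within $\epsilon/2$. Here $\Lambda=\mathrm{poly}(1/\epsilon)$. ∎

### B.4 Proof of Theorem 3 on lattices

Set $\ell=\log(1/\epsilon)$, $k=\lceil C_0\ell^2\rceil$ and $L=k^2$, with $C_0$ a sufficiently large constant. A *block* is a cube $B=Lz+[0,2L)^d$ with $z\in\mathbb Z^d$. Every term of $H$ lies in some block. Let $Q_B$ project onto the orthogonal complement of the common kernel of the terms of $H$ inside $B$. Omitting zero terms, put
$$H_L=\sum_BQ_B .$$
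Then $\ker H_L=\ker H$, and each block overlaps at most $3^d$ blocks.

**The gap of $H_L$ is bounded below independently of $L$.** Color the blocks by $z\bmod2$, so that blocks of one color are disjoint. Let $\Pi_a$ be the product of $I-Q_B$ over blocks of color $a$. Then $H_L\ge\sum_a(I-\Pi_a)$.

Assign each term of $H$ to a block containing it, and let $D_a$ be the product of $I-h_i$ over terms assigned to color $a$. We have $D_a\Pi_a=\Pi_a$. For $\xi\perp\ker H$, the detectability lemma applied to $H$ gives
$$c\|\xi\|\le\Big\|\Big(I-\prod_aD_a\Big)\xi\Big\|\le\sum_a\|(I-D_a)\xi\|\le2\sum_a\|(I-\Pi_a)\xi\|\le C\langle\xi|H_L|\xi\rangle^{1/2}.$$

**Mixing.** Let $X,Y$ be supported on arbitrary sets at distance at least $L$. For $r=\lfloor cL\rfloor$, the operator $D_Y$ in (11) commutes with $X$, so $\langle XD^rY\rangle=\langle XY\rangle$. By (10),
$$|\langle XY\rangle-\langle X\rangle\langle Y\rangle|\le\varrho\,\|X^\dagger\phi\|\,\|Y\phi\|,\qquad\varrho=Ce^{-cL}. \tag{17}$$

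Consider any set of blocks with the same $z\bmod3$. They are at mutual distance at least $L$. Let $N$ be their count, $\mu=\langle N\rangle$ and $M_t=\langle N^t\rangle$.

Split the blocks uniformly at random into two sets, with counts $N_1,N_2$. The average of $N_1N_2$ over splits is $N(N-1)/4$. Jensen's inequality gives $N^{2t}\le1+8^t\,\mathbb E(N_1N_2)^t$. By (17), $\langle N_1^tN_2^t\rangle\le M_t^2+\varrho M_{2t}$. Hence, whenever $8^t\varrho\le\frac12$,
$$M_{2t}\le2+2\cdot8^tM_t^2. \tag{18}$$
In particular $1+M_{2t}\le25^t(1+M_t)^2$. Iterating along powers of two gives
$$M_t^{1/t}\le8t^3(1+\mu)\qquad(t\le4k). \tag{19}$$

**Large energy.** A subset of these blocks with mean count in $[1,2]$ has $M_2\le18M_1^2$ by (18). By Cauchy–Schwarz, its count is nonzero with probability at least $1/18$. There are $\lfloor\mu/2\rfloor$ disjoint such subsets. Applying (17) successively to the events that their counts vanish gives
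$$F\le\Pr[N=0]\le(17/18)^{\lfloor\mu/2\rfloor}+18\varrho .$$
Some residue class has $\mu\ge3^{-d}\langle H_L\rangle$. Thus $F\le\epsilon$ whenever $\langle H_L\rangle\ge C_1\ell$, with $C_1$ independent of $C_0$.

Inequality (16) also holds for $H_L$. So we can estimate $\langle H_L\rangle$ to within $1$ from $ne^{O(L^d)}\log(1/\delta)$ snapshots, and return $0$ if the estimate exceeds $C_1\ell+1$. We may now assume $\langle H_L\rangle\le C_1\ell+2$.

**Small energy.** For blocks in one residue class, put $b_s=\langle\binom Ns\rangle$. Now place each block in the first set with probability $1/s$. The average of $N_1\binom{N_2}{s-1}$ over splits is at least $e^{-1}\binom Ns$. By (17) and (19), for $1\le s\le2k$,
$$b_s\le\frac{e\mu}s\,b_{s-1}+e\varrho\big(64s^3(1+\mu)\big)^s\le\frac{e\mu}s\,b_{s-1}+1 .$$
The last step uses $L=k^2$. Since $b_0=1$, it follows that $b_s\le\sum_j(e\mu)^j/j!=e^{e\mu}$. Consequently
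$$M_s\le s^s\sum_{j=1}^sb_j\le s^{s+1}e^{C\ell}.$$

Any disjoint family of blocks is a union of at most $3^d$ such sets, whose counts commute. Minkowski's inequality and (5) therefore give $e_s\le C^se^{C\ell}$ for $H_L$ and $s\le2k$. By Lemma 2,
$$\langle H_L^k\rangle\le(Ck)^ke^{C\ell},$$
with $C$ independent of $C_0$.

Take $\chi$ from (8), with $\eta=\epsilon/2$ and with $\gamma$ replaced by the gap bound for $H_L$. Then $\tau_0=O(\ell)$. Let $p$ be the Taylor polynomial of $\chi$ of degree $k-1$. The remainder bound for the cosine gives
$$|\langle p(H_L)\rangle-F|\le\frac\epsilon4+\frac{\tau_0^{2k}\langle H_L^k\rangle}{(2k)!}\le\frac\epsilon4+e^{C\ell}\Big(\frac{C\ell^2}k\Big)^k\le\frac\epsilon2 .$$
The absolute values of the coefficients of $p$ sum to at most $e^{\tau_0}$. Apply Lemma 4 to $H_L$ with $R_0=2L$, $E=e^{O(k)}$ and $\eta=\epsilon e^{-\tau_0}/4$. Then $\Lambda=\mathrm{poly}(\ell)$, which proves the lattice bound. ∎

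### B.5 Proof of Theorem 4

Let $G,H$ be the unknown Hamiltonians of $\phi,\psi$. Define $\nu$ as in B.1, and define $\nu'$ with the roles of the two states exchanged. Put $J=\lceil\log(60/\epsilon)\rceil$. We first construct a few-body Hermitian $A$ with $\mathcal L(A)\le F+\epsilon$.

*Case 1: $\beta\nu\ge12J$.* Take a disjoint family attaining $\nu$, and set $A=(I-N/\nu^2)^J$. Then $A\psi=\psi$. With $y=|\sqrt N-\nu|/\nu$ we have $|1-N/\nu^2|\le3\max(y,y^2)$. Lemma 1 gives $\langle y^t\rangle\le2e^2(t/\beta\nu)^t$. Hence
$$\mathcal L(A)\le2\cdot9^J\big(\langle y^{2J}\rangle+\langle y^{4J}\rangle\big)\le8e^24^{-J}\le\epsilon .$$

*Case 2: $\beta\nu'\ge12J$.* Exchange the states in Case 1 and replace $A$ by $I-A$.

*Case 3: $\beta\nu,\beta\nu'<12J$.* By (7), (9) and Lemma 3, there is a polynomial $p$ of degree $\mathrm{poly}(1/\epsilon)$, with $p(0)=1$, such that both $\|p(H)\phi\|$ and $\|p(G)\psi\|$ are at most $\sqrt F+\epsilon/3$. Set
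$$A=\tfrac12\big(I+p(H)-p(G)\big).$$
Then $A\phi=\frac12p(H)\phi$ and $(I-A)\psi=\frac12p(G)\psi$. So $\mathcal L(A)\le(\sqrt F+\epsilon/3)^2\le F+\epsilon$.

In every case $A$ has Pauli weight at most $w$. Its coefficient vector satisfies $\|\alpha\|_2\le\|A\|\le(Cn)^w$, so $\lambda\|\alpha\|_2^2\le\epsilon$.

The function $\mathcal L$ is determined by the two matrices $\operatorname{Re}\langle\phi|SS'|\phi\rangle$ and $\operatorname{Re}\langle\psi|SS'|\psi\rangle$. They have dimension at most $(4n)^w$, and their entries are expectations of operators of weight at most $2w$. By Hoeffding's inequality, $n^{O(w)}\log(1/\delta)$ snapshots estimate both to operator-norm error $\lambda/12$. The estimated function then satisfies, for all $\alpha$,
$$|\hat{\mathcal L}-\mathcal L|\le\frac\lambda6\big(\|\alpha\|_2^2+(1+\|\alpha\|_2)^2\big)\le\frac\lambda2\|\alpha\|_2^2+\frac\lambda3 .$$

By (3), the minimum of $\hat{\mathcal L}+\lambda\|\alpha\|_2^2$ is at least $F-\epsilon$. Evaluating at the operator constructed above shows that it is at most $F+3\epsilon$. The objective is a strictly convex quadratic, so its minimum is found by solving one linear system of dimension at most $(4n)^w$. ∎
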